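# Sparse solutions for the finite difference semi-discretization of the wave equation: uniform observability and critical times

Claude

*Autonomous unpublished manuscript*

*Solutions creuses pour la semi-discrétisation par différences finies de l'équation des ondes : observabilité uniforme et temps critiques*

**Abstract.** We consider the finite difference space semi-discrete wave equation on $h\mathbb Z^d$, observed outside the unit ball during a time $T>2$. Slow high frequency wave packets make its observability constant blow up as $h\to0$. We determine how many nodes such a packet needs. Consider the solutions that, at some instant, are supported on at most $s$ nodes in arbitrary position. For $h$ small enough in terms of $s$, their observability constant lies between $c\exp(cs^{1/k})$ and $\exp(Cs^{1/k})$, without any filtering. The integer $k\in\{1,\dots,d\}$ depends on $T$ and increases by one at each of $d-1$ explicit critical times. The same law holds for every consistent symmetric scheme with a finite stencil and a symbol positive off the origin, away from its own critical times and up to a factor $\log^3(2s)$ in the exponent. This extension rests on a multi-dimensional Turán inequality whose exponent is determined by the subtori that the observation set meets.

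**Résumé.** On considère l'équation des ondes semi-discrète sur $h\mathbb Z^d$, observée hors de la boule unité pendant un temps $T>2$. Pour les solutions portées à un certain instant par au plus $s$ nœuds, et pour $h$ assez petit en fonction de $s$, la constante d'observabilité est comprise entre $c\exp(cs^{1/k})$ et $\exp(Cs^{1/k})$. L'entier $k$ croît de $1$ à $d$ lorsque $T$ franchit des temps critiques explicites.

## Version française abrégée

Marica et Zuazua [10] ont construit des paquets d'ondes numériques presque invisibles depuis l'extérieur d'une boule. Nous cherchons combien de nœuds sont nécessaires pour produire ce phénomène. La réponse dépend de la plus petite codimension $k$ d'un sous-tore de nombres d'onde sur lequel la vitesse de groupe reste strictement inférieure à $2/T$. Le Théorème 2.1 traite le schéma usuel pour tout $T>2$. Les Théorèmes 2.2 et 2.3 étendent le résultat à d'autres schémas, hors des temps critiques et à un facteur logarithmique près dans l'exposant.

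## 1. Introduction and problem formulation

Let $\Omega^d=\{x\in\mathbb R^d:|x|\ge1\}$. For $T>2$, the finite energy solutions of $\partial_t^2\phi-\Delta\phi=0$ in $\mathbb R^d$ satisfy the observability inequality
$$E(\phi)\le C(T)\int_0^T\!\!\int_{\Omega^d}|\partial_t\phi|^2\,dx\,dt,\tag{1}$$
where $E$ is the conserved energy (see [10] and the references therein). By the Hilbert Uniqueness Method [9], (1) amounts to exact controllability from $\Omega^d$. The time $2$ is the one given by the Geometric Control Condition [2].

On the grid $x_{\mathbf j}=h\mathbf j$, $\mathbf j\in\mathbb Z^d$, consider the semi-discrete equation
$$\partial_t^2\phi_{\mathbf j}-\Delta_h\phi_{\mathbf j}=0,\qquad \Delta_h\phi_{\mathbf j}=h^{-2}\sum_{l=1}^d(\phi_{\mathbf j+\mathbf e_l}-2\phi_{\mathbf j}+\phi_{\mathbf j-\mathbf e_l}).\tag{2}$$
Its energy is $E_h=\frac12h^d\sum_{\mathbf j}\big(|\partial_t\phi_{\mathbf j}|^2-\overline{\phi_{\mathbf j}}\,\Delta_h\phi_{\mathbf j}\big)$, and the analogue of (1) is
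$$E_h\le C_h\int_0^Th^d\sum_{x_{\mathbf j}\in\Omega^d}|\partial_t\phi_{\mathbf j}(t)|^2\,dt.\tag{3}$$

Inequalities of this type are not uniform in $h$ [6,14]. Marica and Zuazua [10] built wave packets, travelling with an arbitrarily small group velocity, for which $C_h$ grows faster than any power of $1/h$. Gaussian beams for (2) were developed in [3]. Faster growth was proved for one-dimensional boundary observation by Micu [11] and Aydın [1], and for fully discrete Galerkin schemes in $\mathbb R^d$ by Li and Wang [8]. For the scheme (2), the usual remedy is to filter the slow frequencies out of the data [14].

It is remarked in [10], without a quantitative statement, that the pathology needs data involving an unbounded number of nodes. At the scale $\sqrt h$ singled out there, a packet covers about $h^{-d/2}$ nodes. This suggests a question in which the frequencies are left free: *how well can a numerical wave hide if it occupies only $s$ nodes?*

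We call a solution **$s$-sparse** if, at some instant $t_0$, both $\phi(t_0)$ and $\partial_t\phi(t_0)$ vanish outside a set of at most $s$ nodes. The instant and the nodes are arbitrary and may depend on $h$. We denote by $C_h(T,s)$ the best constant in (3) among $s$-sparse solutions. Our goal is to find its growth in $s$, first for (2) and then for general stencils.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $h=1$, the symbol of $-\Delta_h$ is $\sigma(\xi)=4\sum_j\sin^2(\xi_j/2)$, $\xi\in\mathbb T^d$. The dispersion relation is $\omega=\sqrt\sigma$ and the group speed is $v=|\nabla\omega|$. A ray can stay in the unit ball during a time $T$ only if $Tv<2$. The Fourier transforms of sparse data are trigonometric polynomials with at most $s$ terms. We must therefore find how well such a polynomial can concentrate on the slow region $\{Tv<2\}$.

Turán's lemma, in the forms given by Nazarov [12] and Fontes-Merz [4], bounds this concentration by $e^{Cs}$. The estimate of [4], which also enters Jaming's uncertainty principle [7], depends on the number of distinct frequencies in each coordinate, and this number can be $s$. We show that the true exponent is smaller as soon as the slow region stays clear of containing a subtorus of codimension one. A related geometric condition was used by Green, Jaye and Mitkovski [5] for spectra lying near a given smooth manifold. Here nothing is assumed on the spectrum except its cardinality.

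## 2. Statement of the main results

Set
$$T_k=2\left(\frac{\sqrt d+\sqrt k}{\sqrt d-\sqrt k}\right)^{1/2}\quad(0\le k<d),\qquad T_d=\infty .$$
Thus $T_0=2$. For $d=2$, $T_1=2+2\sqrt2$. For $d=3$, $T_1=\sqrt2+\sqrt6$ and $T_2=2\sqrt2+2\sqrt3$.

**Theorem 2.1.** *Let $T>2$, and let $k\in\{1,\dots,d\}$ be such that $T_{k-1}\le T<T_k$. There are $c,C>0$, depending only on $d$ and $T$, such that for all $s\ge1$*
$$c\exp(cs^{1/k})\le C_h(T,s)\le\exp(Cs^{1/k}).\tag{4}$$
*This holds for $h\le cs^{-1/k}$ if $T>T_{k-1}$, and for $h\le\exp(-Cs^{1/k})$ if $T=T_{k-1}$.*

Sparsity therefore restores uniform observability for every $T>2$, as in the continuous case, and its cost undergoes $d-1$ transitions. We note three consequences.

- If $T_{k-1}<T<T_k$ and $\beta>0$ is fixed, the least $s$ for which $C_h(T,s)\ge h^{-\beta}$ is of order $|\log h|^k$.
- The upper bound applies in particular to sparse initial data. The lower bound is attained by solutions with $t_0=T/2$ and $\phi(t_0)=0$, for which $\partial_t\phi$ is even about $t_0$. Hence, among solutions with $\phi(0)=0$ and a sparse initial velocity, the theorem holds for $T>1$ with each $T_k$ replaced by $T_k/2$.
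- By duality, starting from rest, arbitrary velocities $y$ can be imposed at time $T$ on any $s$ nodes. The control is supported in $\Omega^d$ and has squared norm at most $2C_h(T,s)\,h^d\sum|y_{\mathbf j}|^2$.

We now describe the mechanism behind these transitions. By a *subtorus* we mean any translate of a closed connected subgroup of $\mathbb T^d$. We write $\|\cdot\|$ and $\|\cdot\|_U$ for the norms of $L^2(\mathbb T^d)$ and $L^2(U)$, with the normalized measure of $\mathbb T^d$.

**Theorem 2.2.** *Let $1\le k\le d$, and let $U\subset\mathbb T^d$ be an open set that meets every subtorus of codimension $k-1$. There is $C=C(U)$ such that every trigonometric polynomial $p$ with at most $s$ terms satisfies*
$$\|p\|\le\exp\big(Cs^{1/k}\log^3(2s)\big)\,\|p\|_U .$$
*If $\overline U$ misses some subtorus of codimension $k$, the best constant is at least $c\exp(cs^{1/k})$.*

Call a scheme *admissible* if $-\Delta_h$ is replaced, in (2) and in $E_h$, by the operator with symbol $h^{-2}\sigma(h\xi)$, where $\sigma$ is an even real trigonometric polynomial, positive on $\mathbb T^d\setminus\{0\}$, with $\sigma(\xi)=|\xi|^2+O(|\xi|^4)$. Then $v=|\nabla\sqrt\sigma|$ extends continuously to $\mathbb T^d$, with $v(0)=1$. Define
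$$\frac2{T_k(\sigma)}=\inf\Big\{\max_\Gamma v:\ \Gamma\text{ a subtorus of codimension }k\Big\}.$$
These times are nondecreasing in $k$, with $T_0(\sigma)\le2$ and $T_d(\sigma)=\infty$. For the scheme (2) they are the $T_k$ above (see Section 5).

**Theorem 2.3.** *For an admissible scheme, let $T>2$ and $T_{k-1}(\sigma)<T<T_k(\sigma)$. There are $c,C>0$, depending only on $\sigma$ and $T$, such that*
$$c\exp(cs^{1/k})\le C_h(T,s)\le\exp\big(Cs^{1/k}\log^3(2s)\big)$$
*for all $s\ge1$ and $h\le cs^{-1/k}\log^{-3}(2s)$.*

In the proofs, $c$ and $C$ change from line to line and never depend on $h$ or $s$.

## 3. Observation of the fast wave numbers

In Sections 3 and 4 the scheme is any admissible one and $T>2$. Set $N=1/h$, $\phi_{\mathbf j}(t)=h\psi_{\mathbf j}(Nt)$ and $u=\partial_t\psi$. With $\widehat f(\xi)=\sum f_{\mathbf j}e^{-i\mathbf j\cdot\xi}$, we have
$$\widehat u(t)=a_+e^{it\omega}+a_-e^{-it\omega},\qquad \sigma|\widehat\psi(t)|^2+|\widehat u(t)|^2=2(|a_+|^2+|a_-|^2).$$
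Inequality (3) reads $E\le C_h\mathcal O$, where
$$E=\|a_+\|^2+\|a_-\|^2,\qquad \mathcal O=\frac1N\int_0^{NT}\sum_{|\mathbf j|\ge N}|u_{\mathbf j}(t)|^2\,dt.$$
Fix $r>0$, on which the constants may depend. For $0<\varepsilon\le1$ let
$$F_\varepsilon=\{\xi\in\mathbb T^d:\ |\xi|\ge r,\ Tv(\xi)\ge2+\varepsilon\},$$
where $|\xi|$ is the distance to $0$. The next lemma is the principle behind Fourier filtering, with an exponentially small remainder for unfiltered solutions.

**Lemma 3.1.** *If $N\ge C\varepsilon^{-2}$, then*
$$\|a_+\|_{F_\varepsilon}^2+\|a_-\|_{F_\varepsilon}^2\le C\varepsilon^{-C}\big(\mathcal O+e^{-c\varepsilon^2N}E\big).$$

*Proof.* Fix $\xi_0\in F_\varepsilon$ and let $\nu=\nabla\omega(\xi_0)/v(\xi_0)$. Write $\xi=\xi_0+y\nu+\xi'$ with $\xi'\perp\nu$. For $\delta=c_1\varepsilon$, set
$$V=\{|y|\le3\delta,\ |\xi'|\le\delta\},\qquad J_1=(0,\delta N),\qquad J_2=((T-\delta)N,TN).$$
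If $c_1$ is small, $\omega$ is holomorphic in a complex neighbourhood of $V$ of fixed size, and
$$(t_2-t_1)\,\partial_\nu\omega\ge(2+\varepsilon/2)N\quad\text{on }V,\text{ for }t_1\in J_1,\ t_2\in J_2 .$$
The entire function $\chi(y)=\sqrt{N/\pi}\int_{-2\delta}^{2\delta}e^{-N(y-y')^2}dy'$ satisfies $0\le\chi\le1$ on $\mathbb R$ and $\chi\ge\frac12$ on $[-\delta,\delta]$. Moreover,
$$\chi(\pm3\delta)\le e^{-N\delta^2},\qquad|\chi(y-i\beta)|\le e^{N\beta^2}\chi(y).$$

Let $w(t)$ be the restriction of $u(t)$ to $|\mathbf j|<N$. The trigonometric polynomial $q=\widehat w(t_2)\overline{\widehat w(t_1)}$ extends holomorphically, with $|q(\xi-i\beta\nu)|\le CN^de^{2N\beta}E$ for $\beta\geq0$. By Taylor's formula, for $\xi\in V$ and $0\le\beta\le c_2\varepsilon$ with $c_2$ small,
$$\big|\chi\, e^{-i(t_2-t_1)\omega}q\big|(\xi-i\beta\nu)\le CN^dE\,\chi(y)\,e^{-N\beta\varepsilon/2+CN\beta^2}\le CN^dE\,\chi(y)\,e^{-N\beta\varepsilon/4}.$$
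Apply Cauchy's theorem in $y$ on the rectangle with vertices $\pm3\delta$ and $\pm3\delta-ic_2\varepsilon$. It gives
$$\Big|\int_V\chi\,e^{-i(t_2-t_1)\omega}q\,d\xi\Big|\le CN^de^{-c\varepsilon^2N}E\le C\varepsilon^{-2d}e^{-c\varepsilon^2N/2}E=:\mathcal R.$$

Let $W_l=(\delta N)^{-1}\int_{J_l}e^{-it\omega}\widehat w(t)\,dt$, and use the scalar product of $L^2(V,\chi\,d\xi)$. Averaging the last estimate gives $|\langle W_2,W_1\rangle_\chi|\le\mathcal R$. On the other hand, the mean of $e^{-2it\omega}$ over $J_l$ is $O(1/(\delta N))$ on $V$. Writing $w=u-(u-w)$, we get
$$\|W_l-a_+\|_\chi\le\frac C{\delta N}\|a_-\|_\chi+(\mathcal O/\delta)^{1/2}.$$
Hence
$$\|a_+\|_\chi^2\le2\mathcal R+C(\delta N)^{-2}\|a_-\|_\chi^2+C\mathcal O/\delta .$$
Replacing $(\omega,\nu)$ by $(-\omega,-\nu)$ gives the same inequality with $a_+$ and $a_-$ exchanged. Add the two and absorb the middle terms, $\delta N$ being large. Finally, cover $F_\varepsilon$ by $O(\varepsilon^{-d})$ balls of radius $\delta$ centred in $F_\varepsilon$. ∎

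**Corollary 3.2.** *Let $\Lambda\geq1$, and suppose that $\|p\|\le\Lambda\|p\|_{F_\varepsilon}$ for all trigonometric polynomials with at most $s$ terms. Then $C_h(T,s)\le C\Lambda^2\varepsilon^{-C}$ whenever $N\ge C\varepsilon^{-2}\log(2\Lambda/\varepsilon)$.*

*Proof.* Apply the hypothesis to $\widehat\psi$ and $\widehat u$ at the instant when they are sparse. Since $\sigma$ is bounded, and $\sigma\ge c$ on $F_\varepsilon$, we obtain $E\le C\Lambda^2(\|a_+\|_{F_\varepsilon}^2+\|a_-\|_{F_\varepsilon}^2)$. Use Lemma 3.1 and absorb its remainder. ∎

## 4. Construction of sparse wave packets

A subtorus of codimension $k\geq1$ can be written as
$$\Gamma=\{\xi:\ m_l\cdot(\xi-\xi_0)\in2\pi\mathbb Z,\ 1\le l\le k\},\qquad m_l\in\mathbb Z^d .$$
Take $n=\lfloor s^{1/k}\rfloor-1$ and
$$p(\xi)=\prod_{l=1}^k\Big(\frac{1+e^{-im_l\cdot(\xi-\xi_0)}}2\Big)^n.\tag{5}$$
This polynomial has at most $(n+1)^k\le s$ terms. Since $p(\xi_0)=1$, we have $\|p\|^2\ge(n+1)^{-k}$.

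Let $W$ be a neighbourhood of $\Gamma$. For unit vectors $\nu$ and small $\beta\ge0$,
$$|p(\xi+i\beta\nu)|\le e^{Cn\beta}\ \text{ on }\mathbb T^d,\qquad|p(\xi+i\beta\nu)|\le e^{-c_0n}\ \text{ off }W,\tag{6}$$
with $c_0>0$. Taking $\beta=0$ proves the last assertion of Theorem 2.2.

**Proposition 4.1.** *If $T\max_\Gamma v<2$, then $C_h(T,s)\ge c\exp(cs^{1/k})$ for $h\le cs^{-1/k}$.*

*Proof.* Since $T>2$, we have $0\notin\Gamma$. Choose a compact neighbourhood $W\not\ni0$ of $\Gamma$ and $\lambda<\lambda'<1$ with $Tv\le2\lambda$ on $W$. Take $\psi=0$ and $\widehat u=p$ at time $NT/2$. Then $E\ge\frac12(n+1)^{-k}$, and $\widehat u(NT/2+t)=\cos(t\sqrt\sigma)\,p$ is entire in $\xi$.

Let $z$ be a square root of $\sigma(\xi+i\beta\nu)$ with $\operatorname{Re}z\ge0$. Since $|\nabla\sigma|\le C\omega$, we have $|z^2-\omega(\xi)^2|\le C\beta(\omega(\xi)+\beta)$. Also $|z+\omega|\ge\max(\omega,|z-\omega|)$. Thus $|\operatorname{Im}z|\le C\beta$ everywhere. On $W$, Taylor's formula gives $|\operatorname{Im}z|\le\beta v(\xi)+C\beta^2$.

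By Parseval's identity and (6), at all times in $[0,NT]$,
$$\Big(\sum_{\nu\cdot\mathbf j\ge\lambda'N}|u_{\mathbf j}|^2\Big)^{1/2}\le e^{-\beta\lambda'N}\|\widehat u(\cdot+i\beta\nu)\|\le e^{-(\lambda'-\lambda)N\beta+CN\beta^2+Cn\beta}+e^{CN\beta-c_0n}.$$
Take $\beta=c_1n/N$ with $c_1$ small. If $n/N$ is small enough, the right side is at most $2e^{-cn}$. Finitely many half-spaces $\{\nu\cdot x\ge\lambda'\}$ cover $\Omega^d$, so $\mathcal O\le Ce^{-cn}$. ∎

## 5. Proof of Theorem 2.1

### 5.1. Polynomials in one variable

We use the Turán–Nazarov inequality [12]. If $p$ is a trigonometric polynomial on $\mathbb T$ with $n$ terms and $Z\subset\mathbb T$ has positive measure, then the sum of the moduli of its coefficients is at most $(C/|Z|)^{n-1}\sup_Z|p|$, with $C$ absolute. Estimate (b) below is also due to Nazarov [13]; we include a direct proof.

**Lemma 5.1.** *Let $p$ have at most $n$ terms, and let $J\subset\mathbb T$ be an arc of length $\delta\le1$. Then*
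$$\text{(a)}\quad\|p\|\le(C/\delta)^n\|p\|_J,\qquad\qquad\text{(b)}\quad\|p\|\le Ce^{Cn\delta}\|p\|_{\mathbb T\setminus J}.$$

*Proof.* For (a), take for $Z$ the part of $J$ where $|p|^2$ is at most twice its mean over $J$.

For (b), let $J=[0,\delta]$, view $p$ as a function of $t\in\mathbb R$, and use Lebesgue measure in all norms. Let $\lambda_j$ be the frequencies of $p$, and set $\gamma=4n\delta+2$ and $y=\gamma/(2\delta)$. Let $B$ be the causal convolution operator with Laplace symbol
$$b(z)=\prod_j\frac{z-i\lambda_j}{z-i\lambda_j+\gamma}.$$
Then $Bp=0$. On $\operatorname{Re}z=-\gamma/2$ we have $|b|=1$, so $B$ preserves the norm $\|e^{\gamma t/2}f\|_{L^2(\mathbb R)}$. On $\operatorname{Re}z\geq y$ we have $|1/b|\le e^{n\gamma/y}$. So $B$ has a causal inverse, bounded by $e^{n\gamma/y}$ for the norm $\|e^{-yt}f\|_{L^2(\mathbb R)}$.

Put $p_-=p\mathbf 1_{t<0}$. By causality, $B(p\mathbf 1_J)=-Bp_-$ on $J$, and hence $p=-B^{-1}(\mathbf 1_JBp_-)$ on $J$. Since $y\delta+n\gamma/y\le\gamma$,
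$$\|p\|_J\le e^{\gamma}\|Bp_-\|_J\le e^\gamma\|e^{\gamma t/2}p_-\|_{L^2(\mathbb R)}\le e^\gamma\big(2\|p\|_{\mathbb T\setminus J}+2e^{-2\gamma}\|p\|_J\big).$$
The last step uses periodicity and $2\pi-\delta>4$. As $2e^{-\gamma}<\frac12$, the last term can be absorbed. ∎

### 5.2. A sharp inequality on pinched crosses

For $I\subset\{1,\dots,d\}$ let $\rho_I(\xi)=\prod_{i\in I}\cos^2(\xi_i/2)$, with $\rho_\emptyset=1$. Fix $\theta\in\mathbb T$. For $0<b\le1$ set
$$X_{d,k}(b)=\bigcup_{|I|=k-1}\big\{\xi\in\mathbb T^d:\ |\xi_j-\theta|\le b\,\rho_I(\xi)\ \text{ for all }j\notin I\big\}.$$
The pinching at $\xi_i=\pi$ will allow us to include the critical times.

**Proposition 5.2.** *For $1\le k\le d$, every trigonometric polynomial with at most $s$ terms satisfies*
$$\|p\|\le(2/b)^{Cs^{1/k}}\|p\|_{X_{d,k}(b)},\qquad C=C(d).$$

*Proof.* Write $X=X_{d,k}(b)$ and $n=s^{1/k}$. The set $X$ contains a box with sides at least $2^{-d}b$. Applying Lemma 5.1(a) in each variable, we obtain
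$$\|p\|\le(2/b)^{Cn}\|p\|_X\quad\text{if each coordinate of the frequencies takes at most $n$ values.}\tag{7}$$
This settles $k=1$. For $k\ge2$, assume the result for $(d-1,k-1)$.

Write $p=\sum_ae^{ia\xi_1}q_a(\xi_2,\dots,\xi_d)$, where $q_a$ has $s_a$ terms. Let $n_m=2^{-m}n$, and let $p_m$ be the part of this sum with $s_a>n_m^{k-1}$. It involves at most $s/n_m^{k-1}=2^{mk}n_m$ values of $a$. If $\bar m$ is the first index with $n_{\bar m}<1$, then $p_{\bar m}=p$.

For $1\le m\le\bar m$, let $J_m$ be the arc of length $\delta_m=2^{-mk}$ centred at $\pi$. Then
$$X\supset(\mathbb T\setminus J_m)\times X_m',\qquad X'_m=X_{d-1,k-1}(b\delta_m^2/64).$$
Each $q_a$ occurring in $p_m-p_{m-1}$ has at most $n_{m-1}^{k-1}$ terms. Use the induction hypothesis for these $q_a$, then Parseval's identity in $\xi_1$, and then Lemma 5.1(b) in $\xi_1$:
$$\|p_m-p_{m-1}\|\le\Big(\frac{128}{b\delta_m^2}\Big)^{Cn_{m-1}}\|p_m\|_{\mathbb T\times X_m'}\le\Big(\frac{128}{b\delta_m^2}\Big)^{Cn_{m-1}}Ce^{Cn_m}\|p_m\|_X=:B_m\|p_m\|_X .$$
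Since $n_{m-1}\ge1$, we have $1+B_m\le(2/b)^{Cmn_{m-1}}$. Also $\|p_{m-1}\|_X\le(1+B_m)\|p_m\|_X$. Iterating downwards from $m=\bar m$ and using $\sum mn_{m-1}\le4n$, we get
$$\|p-p_0\|\le\prod_{m=1}^{\bar m}(1+B_m)\,\|p\|_X\le(2/b)^{Cn}\|p\|_X .$$

Repeat this for each coordinate, and let $p^\sharp$ consist of the terms of $p$ that belong to all $d$ resulting polynomials $p_0$. Then $\|p-p^\sharp\|\le d(2/b)^{Cn}\|p\|_X$. Each coordinate of the frequencies of $p^\sharp$ takes at most $n$ values. Apply (7) to $p^\sharp$, with $\|p^\sharp\|_X\le\|p\|_X+\|p-p^\sharp\|$, to conclude. ∎

### 5.3. The critical speeds and the end of the proof

For the scheme (2), with $\alpha_j=\sin^2(\xi_j/2)$,
$$v^2=\frac{\sum_j\alpha_j(1-\alpha_j)}{\sum_j\alpha_j}\le1 .$$
For $1\le l\le d$, let $v_l=2/T_l$ and $\alpha_*=\sqrt l/(\sqrt d+\sqrt l)$. Then $v_l^2=1-2\alpha_*$ and $(d-l)\alpha_*^2=lv_l^2$. Expanding, we obtain for every $I$ with $|I|=l$
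$$(v^2-v_l^2)\sum_{j=1}^d\alpha_j=\sum_{i\in I}(1-\alpha_i)(v_l^2+\alpha_i)-\sum_{j\notin I}(\alpha_j-\alpha_*)^2.\tag{8}$$

In particular, $v\le v_l$ on the subtorus $\{\xi_i=\pi,\ i\in I\}$. With $l=k$, Proposition 4.1 gives the lower bound in (4).

Conversely, every subtorus of codimension $l$ projects onto some $d-l$ coordinates. It therefore contains a point where the last sum in (8) vanishes for some $I$, and there $v\ge v_l$. This shows that $T_l(\sigma)=T_l$.

We turn to the upper bound. If $k=1$, choose $\theta\in(0,\pi)$ with $Tv(\theta,\dots,\theta)=T\cos(\theta/2)>2$. Then $X=X_{d,1}(b)\subset F_\varepsilon$ for fixed small $b$, $r$ and $\varepsilon$.

If $k\ge2$, take $l=k-1$ and $\theta\in(0,\pi)$ with $\sin^2(\theta/2)=\alpha_*$. Fix $b\le\theta/2$ with $db^2\le v_l^2/2$, and let $r=\theta/2$. On the piece of $X=X_{d,k}(b)$ indexed by $I$, we have $|\xi|\ge r$. The right side of (8) is at least $v_l^2\rho_I-db^2\rho_I^2$ there, so
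$$v^2\ge v_{k-1}^2\Big(1+\frac{\rho_I}{2d}\Big).\tag{9}$$
When $T>T_{k-1}$, it follows again that $X\subset F_\varepsilon$ for a fixed $\varepsilon$. In both cases, Proposition 5.2 and Corollary 3.2 give (4) for $N\ge Cs^{1/k}$.

Finally, let $k\geq2$ and $T=T_{k-1}$. By (9), $X\setminus F_\varepsilon$ is contained in $\bigcup_I\{\rho_I\le C\varepsilon\}$, which has measure at most $C\varepsilon^{1/(2d)}$. Since $|p|^2\le s\|p\|^2$, Proposition 5.2 gives
$$\|p\|^2\le e^{Cs^{1/k}}\big(\|p\|_{F_\varepsilon}^2+Cs\,\varepsilon^{1/(2d)}\|p\|^2\big).$$
Take $\varepsilon=\exp(-C's^{1/k})$ with $C'$ large, and absorb the last term. Corollary 3.2 then gives (4) for $N\ge\exp(Cs^{1/k})$. ∎

## 6. Proof of Theorems 2.2 and 2.3

A general open set need not contain a cross, so slicing is no longer available. We use low degree polynomials vanishing on the spectrum, as in the polynomial method of incidence geometry. We then select complex translates of them by a penalized maximum, a device borrowed from the theory of viscosity solutions. These translates produce multipliers that act locally as modulations while nearly preserving the smallness on $U$.

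*Proof of Theorem 2.2.* The lower bound was proved in Section 4. Suppose the upper bound fails. Then for every integer $\ell\geq1$ there is $f$ on $\mathbb Z^d$, with support $S$ of cardinality $s$, such that $\|\widehat f\|_U<e^{-2R}\|\widehat f\|$, where $R=\ell s^{1/k}\log^3(2s)$. All limits below are taken as $\ell\to\infty$.

After a translation and a normalization, $|f(0)|=\max|f|=1$. For large $\ell$,
$$\|\widehat f\|_U\le e^{-R},\qquad\|\widehat f\|\le\sqrt s\le R^d,\qquad K:=\Big(\frac R{s^{1/k}\log^3R}\Big)^{1/3}\to\infty .$$
Set
$$\kappa=\frac1{\log R},\qquad\beta=1-2\kappa,\qquad\eta=\frac\kappa K,\qquad M=\Big\lceil\frac{K^2}{\kappa^2}\Big\rceil,\qquad D=ks^{1/k}.$$
Then $MD\log R=O(R/K)=o(R)$.

**Step 1: a penalized maximum.** Let $I$ range over the subsets of $\{1,\dots,d\}$ with $k$ elements, and let $x_I$ denote the corresponding coordinates of $x$. Since $(\lfloor s^{1/k}\rfloor+1)^k>s$, there is a nonzero polynomial $P_I$ on $\mathbb C^I$, of degree at most $D$, with $P_I(x_I)=0$ for all $x\in S$. Normalize it by $\max_{|z|\le1}|P_I|=1$, so that $|P_I(z)|\le(1+|z|)^D$.

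For $w=a+ib\in\mathbb C^I$, put
$$q(w)=|a|^2+\kappa|b|^2,\qquad\varphi(w)=\eta\,q(w)^{\beta/2}.$$
Let $(x^*,(w_I)_I)$ maximize, over $x\in S$ and $w_I\in\mathbb C^I$, the quantity
$$|f(x)|\,e^{-|x|^2/R}\prod_I\Big(|P_I(x_I+w_I)|\,e^{-\varphi(w_I)}\Big)^{2M}.\tag{10}$$
Taking $x=0$ and suitable $|w_I|\le1$ shows that the maximum is at least $e^{-CM}$. Hence, with $L=\max(1,|x^*|,\max_I|w_I|)$,
$$|x^*|^2/R+2M\sum_I\varphi(w_I)\le CMD\log(2+L).$$
Since $\varphi(w)\ge\eta\sqrt\kappa\,|w|^{1/2}$ for $|w|\ge1$, this gives $L\le R^C$. Set $Q_I(z)=P_I(z+w_I)$.

**Step 2: the behaviour of $Q_I$ near $x_I^*$.** Fix $I$ and drop it from the notation, writing $w=a+ib$. We have $Q(x^*)\ne0$, so $w\neq0$. By maximality,
$$|Q(x^*+z)|\le|Q(x^*)|\,e^{\varphi(w+z)-\varphi(w)}\qquad(z\in\mathbb C^I).\tag{11}$$
The function $\zeta\mapsto P(x^*+\zeta w)$ vanishes at $0$. Schwarz's lemma on $|\zeta|\le2$ and (11) give $2\le\exp(\eta(2|w|)^\beta)$. Therefore $|w|\ge1/(3\eta)$.

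We claim that $|a|^2\le2|b|^2$. If $a\ne0$, let $\nu=a/|a|$. By (11), the function $\varphi(w+\zeta\nu)-\log|Q(x^*+\zeta\nu)|$ has a minimum at $\zeta=0$, and its second term is harmonic near $0$. So the Laplacian in $\zeta$ of $\varphi(w+\zeta\nu)$ is nonnegative at $0$. Computing it gives
$$(1+\kappa)\,q(w)\ge(1+2\kappa)|a|^2,$$
which proves the claim. Consequently,
$$|b|\ge\frac1{6\eta},\qquad1\le\kappa|b|^2\le q(w)\le3|b|^2\le R^C.\tag{12}$$

Let $\gamma=\frac12\eta\beta\,q(w)^{\beta/2-1}$ and $\lambda=2\gamma(a-i\kappa b)$. By concavity of $q\mapsto q^{\beta/2}$,
$$\varphi(w+z)-\varphi(w)\le\operatorname{Re}(\lambda\cdot z)+\gamma|z|^2 .$$
Thus $H(z)=e^{-\lambda\cdot z}Q(x^*+z)/Q(x^*)$ satisfies $H(0)=1$ and $|H(z)|\le e^{\gamma|z|^2}$. It follows that $\nabla H(0)=0$, and Schwarz's lemma gives
$$|H(z)-1|\le4\gamma|z|^2\qquad\text{for }\gamma|z|^2\le1.\tag{13}$$

Let $\mu=\operatorname{Im}\lambda$, so that $|\mu|=\eta\beta\kappa|b|\,q(w)^{-1/2-\kappa}$. By (12) and the choice of $\kappa$, we have $c\le q(w)^{-\kappa}\le1$, and hence $c\eta\kappa\le|\mu|\le\eta$. Therefore
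$$|\mu|\to0,\qquad M|\mu|\ge cK\to\infty,\qquad\frac\gamma{|\mu|}=\frac1{2\kappa|b|}\le\frac3K\to0.\tag{14}$$

**Step 3: the limiting directions.** Along a subsequence, $\mu_I/|\mu_I|$ tends to a unit vector $\nu_I\in\mathbb R^I\subset\mathbb R^d$ for every $I$. The span $Y$ of the $\nu_I$ has dimension at least $d-k+1$. Otherwise $Y^\perp$ would have dimension at least $k$ and would project onto some $\mathbb R^I$, forcing $\nu_I=0$.

The closure of the image of $Y$ in $\mathbb T^d$ is therefore a subtorus of codimension at most $k-1$. All its translates meet $U$. Since $U$ is open,
$$U+Y=\mathbb T^d.\tag{15}$$

**Step 4: the multipliers.** Fix real numbers $t=(t_I)$ and let $j_I=\lfloor t_I/(2|\mu_I|)\rfloor$. By (14), $|j_I|\le M$ for large $\ell$. With $Q_I^*(z)=\overline{Q_I(\bar z)}$, define the entire function
$$G_t(z)=e^{-z\cdot z/R}\prod_IQ_I(z_I)^{M+j_I}\,Q_I^*(z_I)^{M-j_I},$$
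and set
$$f_t(x)=\frac{(G_tf)(x^*+x)}{(G_tf)(x^*)},\qquad x\in\mathbb Z^d .$$
On $\mathbb R^d$, $|G_t|$ does not depend on $t$. By the maximality in (10), $|f_t|\le1$ and $|(G_tf)(x^*)|\ge e^{-CM}=e^{-o(R)}$.

Along a further subsequence, $f_0$ converges pointwise to a bounded function $g$ with $g(0)=1$. By (13) and (14), for every fixed $x$ and $t$,
$$f_t(x)=f_0(x)\prod_I\Big(e^{2i\mu_I\cdot x_I}\frac{H_I(x_I)}{\overline{H_I(x_I)}}\Big)^{j_I}\longrightarrow g(x)\,e^{i\zeta_t\cdot x},\qquad\zeta_t=\sum_It_I\nu_I.\tag{16}$$

The polynomial factor of $G_t$ is bounded by $(R^C+|z|)^m$, where $m=CMD=o(R/\log R)$. This is at most $e^{o(R)+m|z|/R}\le e^{o(R)+|z|^2/(2R)}$. Hence
$$|G_t(x+iy)|\le e^{o(R)}\exp\Big(\frac{3|y|^2-|x|^2}{2R}\Big).$$
Shifting the contour to $y=-R\zeta/3$ shows that the Fourier transform of $G_t$ on $\mathbb R^d$ satisfies $|\widehat G_t(\zeta)|\le e^{o(R)-R|\zeta|^2/6}$. Moreover,
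$$\widehat{G_tf}(\xi)=(2\pi)^{-d}\int_{\mathbb R^d}\widehat G_t(\zeta)\,\widehat f(\xi-\zeta)\,d\zeta .$$
Let $U'\subset U$ be compact, and let $\delta>0$ be smaller than its distance to the complement of $U$. Splitting the integral at $|\zeta|=\delta$, we find
$$\|\widehat f_t\|_{U'}\le e^{o(R)}\big(e^{-R}+e^{-R\delta^2/7}\big)\to0 .$$

The convergence in (16) is bounded, so the Fourier series converge as distributions on $\mathbb T^d$. Thus $\widehat g(\cdot-\zeta)$ vanishes on $U$ for every $\zeta\in Y$. By (15), $\widehat g=0$, which contradicts $g(0)=1$. ∎

*Proof of Theorem 2.3.* Since $T<T_k(\sigma)$, Proposition 4.1 gives the lower bound.

Since $T>T_{k-1}(\sigma)$, for small $\varepsilon$ every subtorus of codimension $k-1$ contains a point where $Tv>2+\varepsilon$. Since $T>2$ and $v(0)=1$, we may also assume that $Tv>2+\varepsilon$ for $|\xi|\le2r$, with $r$ small. A subtorus of positive dimension that meets $\{|\xi|\le r\}$ also meets $\{r<|\xi|<2r\}$. So the open set
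$$U=\{|\xi|>r,\ Tv>2+\varepsilon\}\subset F_\varepsilon$$
meets every subtorus of codimension $k-1$. Theorem 2.2 and Corollary 3.2 give the upper bound. ∎

Two issues remain open. We do not know whether the logarithm in Theorem 2.2 can be removed for every open set, as it is for the sets of Proposition 5.2. Nor have we located the transitions when sparsity is imposed at $t_0=0$ only and both components of the data may be nonzero.
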